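# A Short Proof of the Factorial Lower Bound for the Extended 2-opt Neighborhood

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the symmetric traveling salesman problem on $n\ge5$ cities with arbitrary real costs. The extended neighborhood 2-opt\* is the largest neighborhood that has the same local optima as 2-opt for every choice of costs. Orlin and Sharma proved that 2-opt\*$(T)$ contains at least $(n-3)(\lceil n/2\rceil-3)!$ tours for every tour $T$. We give a short, self-contained proof of the stronger bound $2^{\lceil n/2\rceil-2}(\lfloor n/2\rfloor-1)!$. The proof counts the tours that have a given neighbor, rather than the neighbors of a given tour. We also describe 2-opt\* exactly, which shows that the new bound is within a factor $e^{O(\sqrt n)}$ of the true size. Finally, we give a short proof of Orlin and Sharma's theorem that optimizing over 2-opt\* is NP-hard.

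## 1. Introduction

Let $S$ be the finite set of feasible solutions of a minimization problem, and let $\mathcal F$ be a class of objective functions on $S$. A *neighborhood* $N$ assigns to each $x\in S$ a set $N(x)\subseteq S$ containing $x$. The solution $x$ is *locally optimal* for $f$ if $f(x)\le f(y)$ for all $y\in N(x)$. Orlin and Sharma [2002] defined the *extended neighborhood* $N^*$ as the largest neighborhood that has the same local optima as $N$ for every $f\in\mathcal F$.

In the traveling salesman problem (TSP), $S$ is the set of tours of the complete undirected graph on $n\ge5$ cities, and all real edge costs are allowed. A *2-opt move* exchanges two edges of a tour for two others so as to form a new tour. A tour $T$ has only $O(n^2)$ neighbors of this kind, but Orlin and Sharma [2002, Theorem 5] showed that its extended neighborhood satisfies

$$|\text{2-opt}^*(T)|\ \ge\ h(n)=(n-3)(\lceil n/2\rceil-3)!.$$

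This is the theorem that we set out to simplify.

Their proof, the only earlier one that we know of, grows a tree of tours from $T$ by 2-opt moves. Each move reverses part of the tour and thereby changes which later moves are feasible. The proof therefore needs a feasibility criterion in terms of forward and backward edges, a rule for choosing the direction and the city at which to branch, and a common-ancestor argument to show that no tour is generated twice.

We fix the neighbor and count the tours $T$ instead. The problem then becomes that of counting cyclic permutations that map one fixed matching onto another. These can be built two arcs at a time, and each step excludes just two choices. There are no intermediate tours or reversals, and different choices visibly give different permutations.

The contributions of this paper are as follows.

1. We prove a bound that is at least $2^{\lceil n/2\rceil-3}h(n)$ for every $n\ge5$. The proof consists of Sections 2 and 3 and relies on no outside result.
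2. We describe the tours in 2-opt\*$(T)$, and deduce that their number is $(n/e)^{n/2}e^{O(\sqrt n)}$.
3. We reprove the NP-completeness of searching 2-opt\* [Orlin and Sharma 2002, Theorem 6]. One explicit tour replaces the four-case induction of the original proof.

Orlin and Sharma also characterize $N^*$ for linear costs by an application of Farkas' lemma, and they treat graph partitioning. We claim no simplification of those two results.

Several ingredients have earlier sources. Adding up 2-opt moves that delete disjoint pairs of edges underlies both the independent 2-opt neighborhood of Potts and van de Velde [1995] and the tree of Orlin and Sharma. Joining paths while avoiding short cycles is a standard way to count Hamiltonian cycles.

For $n=2m$, the number $2^{m-1}(m-1)!$ that appears in our proof is implicit in the formula $\mathbb E\operatorname{tr}H^{2m}=r(r+2)\cdots(r+2m-2)$ for an $r\times r$ matrix of independent standard real Gaussians (Sommers and Khoruzhenko [2009]). By Wick's rule, the coefficient of $r$ counts the perfect matchings that form a tour together with their rotation by one step. That formula suggested our count, but we do not use it.

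Punnen, Margot and Kabadi [2003] showed that a 2-opt local optimum is no worse than at least $(n-2)!/2$ tours. Those tours depend on the costs, so their result gives no lower bound on the size of 2-opt\*.

Section 2 gives a sufficient condition for membership in 2-opt\*, and Section 3 proves the lower bound. Sections 4 and 5 contain the exact description and the hardness proof. Section 6 concludes.

## 2. The Extended Neighborhood and Matchings

We begin with a restatement of the definition. It is due to Orlin and Sharma, and we include its proof.

**Lemma 1.** *A solution $y$ is in $N^*(x)$ if and only if $f(y)\ge f(x)$ for every $f\in\mathcal F$ for which $x$ is locally optimal with respect to $N$.*

**Proof.** Let $D(x)$ be the set of solutions $y$ with this property. Since $N(x)\subseteq D(x)$, every local optimum for $D$ is one for $N$. The converse holds by the definition of $D$. If $y\notin D(x)$, then $y$ improves on $x$ for some $f$ for which $x$ is locally optimal. So no neighborhood with the same local optima as $N$ can make $y$ a neighbor of $x$. ♦

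We regard a tour as a set of $n$ undirected edges $(u,v)$. A *directed tour* is a cyclic permutation $p$ of the cities, where $p(v)$ is the successor of $v$. Its underlying tour is denoted by $T_p$. If $T_p$ is locally optimal for 2-opt under the costs $c$, then

$$c(u,v)+c(p(u),p(v))\ \ge\ c(u,p(u))+c(v,p(v))\qquad\text{for all }u\ne v.\tag{1}$$

Indeed, when $u$ and $v$ are not adjacent in $T_p$, this says that one particular 2-opt move does not improve the tour. When they are adjacent, the two sides are identical.

A *matching* is a set $A$ of edges, no two of which share a city. We write $p(A)=\{(p(u),p(v)):(u,v)\in A\}$ and

$$U(p,A)=A\ \cup\ p(A)\ \cup\ \{(v,p(v)): v\text{ is not covered by }A\}.$$

**Lemma 2.** *If $U(p,A)$ is a tour, then it belongs to* 2-opt\*$(T_p)$.

**Proof.** The sizes of the three sets in the union add up to $n$, so the sets are disjoint when the union is a tour. Suppose that $T_p$ is locally optimal for $c$. Sum (1) over $(u,v)\in A$, and add $c(v,p(v))$ to both sides for each uncovered city $v$. The result is $c(U(p,A))\ge c(T_p)$, and Lemma 1 applies. ♦

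## 3. A Lower Bound on the Number of Tours in 2-opt\*

**Theorem 1.** *For every tour $T$ on $n\ge5$ cities,*

$$|\text{2-opt}^*(T)|\ \ge\ 2^{\lceil n/2\rceil-2}\,(\lfloor n/2\rfloor-1)!.$$

**Proof.** Any tour can be turned into any other by relabeling the cities. Hence all tours have the same number of neighbors in 2-opt\*, and all tours are neighbors of the same number of tours. These two numbers are equal, as we see by counting the pairs $(T,U)$ with $U\in$ 2-opt\*$(T)$. We may therefore fix the tour $U=1,2,\dots,n,1$ and count the tours $T$ of which it is a neighbor.

Let $m=\lfloor n/2\rfloor$. Reading $n+1$ as $1$, put

$$A=\{(1,2),(3,4),\dots,(2m-1,2m)\},\qquad B=\{(2,3),(4,5),\dots,(2m,2m+1)\}.$$

Every directed tour $p$ with $p(A)=B$ satisfies $U(p,A)=U$. For even $n$ this holds because $A\cup B=U$. For odd $n$, the permutation $p$ must send the city $n$ missed by $A$ to the city $1$ missed by $B$, and this supplies the remaining edge $(n,1)$. By Lemma 2, $U$ is a neighbor of $T_p$ for every such $p$.

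We construct such directed tours as follows. Start with no arcs if $n$ is even, and with the arc $n\to1$ if $n$ is odd. Take the edges $(a,b)$ of $A$ in turn. For each one, choose an ordered pair $(x,y)$ forming an unused edge of $B$, and add the arcs $a\to x$ and $b\to y$. We create no cycle or loop before the last step.

When $k$ edges of $A$ remain, the arcs thus form $2k$ disjoint paths, some of which may be single cities. The paths end at the cities of the remaining edges of $A$, and they begin at the cities of the unused edges of $B$. There are $2k$ choices for $(x,y)$, and either of $x$ and $y$ determines the other. Let $s$ and $t$ be the first cities of the paths that end at $a$ and $b$, respectively. The two new arcs create a cycle precisely when

$$x=s,\qquad\text{or}\qquad y=t,\qquad\text{or}\qquad (x,y)=(t,s).$$

If $(s,t)$ is not an edge of $B$, the third case cannot occur. If it is an edge of $B$, the first two cases coincide. So at least $2k-2$ choices create no cycle. When $k=1$, the unused edge is $(s,t)$, and the choice $(x,y)=(t,s)$ joins the last two paths into a directed tour.

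We obtain at least $(2m-2)(2m-4)\cdots2=2^{m-1}(m-1)!$ directed tours. They are distinct, because the choices made are the values of $p$. For even $n$, each undirected tour arises at most twice. For odd $n$, it arises at most once, since only one of its directions contains $n\to1$. This gives the stated bound in both cases. ♦

**Corollary 1** (Orlin and Sharma). *For every tour $T$ on $n\ge5$ cities,* $|\text{2-opt}^*(T)|\ge h(n)$.

**Proof.** We have $h(2m+1)=2(m-1)!$ and $h(2m)=(2m-3)(m-3)!\le2(m-1)!$. So the bound of Theorem 1 is at least $2^{\lceil n/2\rceil-3}h(n)\ge h(n)$. ♦

**Example.** Let $n=6$. The directed tour $1\to4\to6\to2\to5\to3\to1$ maps $A$ onto $B$. If it is locally optimal, then

$$c_{12}+c_{45}\ge c_{14}+c_{25},\qquad c_{34}+c_{16}\ge c_{31}+c_{46},\qquad c_{56}+c_{32}\ge c_{53}+c_{62}.$$

The sum of these inequalities says that it costs no more than the tour $1,2,\dots,6,1$.

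By Lemma 1, restricting the class of costs can only enlarge the extended neighborhood. Theorem 1 therefore also holds for nonnegative costs and for costs that satisfy the triangle inequality.

## 4. A Characterization of 2-opt\*

We next show that Lemma 2 accounts for all but fewer than $n$ of the tours in 2-opt\*$(T)$. We use Farkas' lemma in the following form (see Schrijver [1986]): if $z,z_1,\dots,z_q$ are real vectors, and $cz\ge0$ for every $c$ with $cz_1,\dots,cz_q\ge0$, then $z$ is a nonnegative combination of $z_1,\dots,z_q$. Combining it with Lemma 1, as we do below, is the method of Orlin and Sharma [2002, Theorem 1].

In this section and the next, the cities are the integers modulo $n$, $p(v)=v+1$, and $T=T_p$. We let $C_d$ denote the set of all edges $(v,v+d)$.

**Theorem 2.** *Let $n\ge5$. A tour $U$ belongs to* 2-opt\*$(T)$ *if and only if $U=U(p,A)$ for some matching $A$, or $U=C_d$ for some $d$.*

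**Proof.** Tours of the first kind belong to 2-opt\*$(T)$ by Lemma 2. If $C_d$ is a tour and $T$ is locally optimal, then summing (1) over the edges of $C_d$ gives $2c(C_d)\ge2c(T)$. So tours of the second kind belong as well.

Conversely, let $U\in$ 2-opt\*$(T)$, and let $\chi_U$ and $\chi_T$ be the incidence vectors of the two tours. Call an edge outside $T$ a *chord*. The 2-opt moves correspond to the chords: the move for $e=(u,v)$ adds $e$ and $p(e)$, and it deletes $(u,u+1)$ and $(v,v+1)$. Let $z_e$ be the resulting change in the incidence vector. By Lemma 1 and Farkas' lemma, $\chi_U-\chi_T=\sum_e\lambda_ez_e$ with all $\lambda_e\ge0$. In coordinates, this reads

$$\lambda_e+\lambda_{p(e)}=\chi_U(p(e))\quad\text{for each chord }e,\tag{2}$$

$$\sum_{e\ni v}\lambda_e=1-\chi_U(v,v+1)\quad\text{for each city }v.\tag{3}$$

If all $\lambda_e$ are integers, then (3) shows that the chords with $\lambda_e>0$ form a matching $A$ and have $\lambda_e=1$. In this case $U=U(p,A)$.

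Otherwise, (3) shows that some city $v$ meets at least two chords with nonintegral $\lambda_e$. One of them is a chord $(v,v+d)$ with $2d\not\equiv0\pmod n$, which has $n$ distinct rotations. By (2), if $\lambda_e$ is nonintegral, then so is $\lambda_{p(e)}$, and $p(e)\in U$. All $n$ rotations therefore lie in $U$, and $U=C_d$. ♦

**Corollary 2.** *As $n\to\infty$, both* $|\text{2-opt}^*(T)|$ *and the bound of Theorem 1 are $(n/e)^{n/2}e^{O(\sqrt n)}$.*

**Proof.** The number $I_n$ of matchings on $n$ cities satisfies $\sum_n I_nx^n/n!=e^{x+x^2/2}$. Taking $x=\sqrt n$ gives $I_n\le n!\,n^{-n/2}e^{\sqrt n+n/2}$. By Theorem 2, the neighborhood has at most $I_n+n$ tours. Stirling's formula, applied to this upper bound and to the lower bound of Theorem 1, gives the result. ♦

## 5. The Complexity of Searching 2-opt\*

Lemma 2 also shortens the hardness proof for the following problem.

**2-opt\* Search**

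INPUT: A tour $T$, integer edge costs $c$, and an integer $K$.

QUESTION: Does 2-opt\*$(T)$ contain a tour of cost at most $K$?

**Theorem 3** (Orlin and Sharma). 2-opt\* *Search is NP-complete. It remains so when all costs lie in $\{2,3,4\}$.*

**Proof.** The problem is in NP, since the matching $A$ or the number $d$ of Theorem 2 is a certificate. For hardness, we reduce from the problem of deciding whether a graph $G$ has a Hamiltonian path, which is NP-complete (Garey and Johnson [1979]).

Label the $k\ge2$ nodes of $G$ as $0,2,\dots,2k-2$. Let $n=4k$, and write $\bar v=v+2k$. The pairs $\{v,\bar v\}$, for the nodes $v$ of $G$, partition the even cities. Define weights $w$ as follows.

1. Each edge $(v,\bar v)$, for a node $v$ of $G$, has weight 2.
2. Each edge between $\{u,\bar u\}$ and $\{v,\bar v\}$, for an edge $(u,v)$ of $G$, has weight 1.
3. All other edges have weight 0.

Put $c=4-w$ and $K=4n-(3k-1)$. A tour has cost at most $K$ exactly when it has weight at least $3k-1$.

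Any tour has at most $2k-1$ edges between even cities, and at most $k$ of them have weight 2. If its weight is at least $3k-1$, these edges must form a path through all the even cities, consisting of all $k$ edges of weight 2 and of $k-1$ edges of weight 1. Contracting the edges of weight 2 gives a Hamiltonian path of $G$.

Conversely, let $v_1,\dots,v_k$ be a Hamiltonian path of $G$. The path $P=v_1,\bar v_1,v_2,\bar v_2,\dots,v_k,\bar v_k$ visits all even cities, and its shift $p(P)$ visits all odd cities. Let $U$ be the tour that traverses $P$ and returns along $p(P)$ in reverse. Its weight is $3k-1$. Put

$$A=\{(\bar v_i,v_{i+1}):1\le i<k\}\ \cup\ \{(v_i+1,\bar v_i+1):1\le i\le k\}.$$

This matching covers every city except the two ends of $P$. The map $p$ sends the first set to the edges of $p(P)$ that are missing from $A$. It sends the second set to the $k$ edges of weight 2, which are the edges of $P$ that are missing from $A$. The two uncovered cities supply the edges joining $P$ to $p(P)$. Hence $U=U(p,A)$, and $U\in$ 2-opt\*$(T)$ by Lemma 2. ♦

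## 6. Conclusions

The factorial size of 2-opt\* follows from two observations. A tour can be split into two matchings, with one edge left over when $n$ is odd, and it is a neighbor of every tour whose successor map carries the first matching onto the second. Such successor maps can be counted one pair of arcs at a time. The resulting bound exceeds that of Orlin and Sharma by an exponential factor, and it is within a factor $e^{O(\sqrt n)}$ of the true size. A sharper estimate would require counting the matchings $A$ that leave several cities uncovered and for which $U(p,A)$ is a tour. We have not carried out that count.
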